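\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kdp}{k_{dp}^\delta}

\title{A Short Proof of Optimal Convergence for a Modified Discrepancy Principle under White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study spectral cut-off for a linear inverse problem with white noise, where the truncation level is the largest one that the discrepancy principle selects at any discretization level. Jahn showed that this method converges for general compact operators, has the optimal order for polynomially ill-posed problems, and attains the optimal constant for exponentially ill-posed problems. We deduce all three results, in a few lines each, from one elementary error bound. The proof needs no interpolation inequality, no martingale theory and no asymptotic expansion of the stopping index. In the polynomial case it gives a smaller constant, which stays bounded as the hyperparameter tends to one.
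\end{abstract}

\section{Introduction}

Let $\mathcal X,\mathcal Y$ be infinite-dimensional real Hilbert spaces and let $K:\mathcal X\to\mathcal Y$ be compact with dense range. Its singular system consists of numbers $\sigma_1\ge\sigma_2\ge\dots>0$ and orthonormal bases $(u_j)$ of $\mathcal Y$ and $(v_j)$ of $\mathcal N(K)^\perp$ with $Kv_j=\sigma_ju_j$. An unknown $\hat x\in\mathcal N(K)^\perp$ is to be recovered from
$$y^\delta=\hat y+\delta Z,\qquad \hat y=K\hat x,$$
where $\delta>0$ is known and $Z$ is white noise. We use two properties of the coefficients $z_j:=(Z,u_j)$, which are discussed in Remark \ref{rem:noise}:
\begin{equation}\label{eq:noise}
\E[z_iz_j]=(u_i,u_j)\qquad\mbox{and}\qquad \frac1m\sum_{j=1}^m z_j^2\to1\quad\mbox{almost surely}.
\end{equation}
The spectral cut-off estimators are
$$x_k^\delta:=\sum_{j=1}^k\frac{(y^\delta,u_j)}{\sigma_j}v_j,\qquad k\ge0.$$
To select one of them, Jahn \cite{jahn} fixes $\tau>1$, applies Morozov's discrepancy principle \cite{morozov} to the first $m$ coefficients of the data, and maximizes over $m$:
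\begin{equation}\label{eq:rule}
\kdp(m):=\min\Big\{0\le k\le m:\sum_{j=k+1}^m(y^\delta,u_j)^2\le\tau^2m\delta^2\Big\},\qquad \kdp:=\sup_{m\in\N}\kdp(m).
\end{equation}

Rates are measured over source sets of the form $\{\sum_j\varphi_j(\xi,v_j)v_j:\|\xi\|\le\rho\}$. For polynomially ill-posed problems one takes the H\"older source set $\mathcal X_{\nu,\rho}$, given by
\begin{equation}\label{eq:poly}
\sigma_j^2=j^{-q},\qquad \varphi_j=\sigma_j^\nu=j^{-\nu q/2}.
\end{equation}
For exponentially ill-posed problems one takes the logarithmic source set $\mathcal X_{p,\rho}$, given by
\begin{equation}\label{eq:exp}
\sigma_j^2=e^{-aj},\qquad \varphi_j=(-\log\sigma_j^2)^{-p/2}=(aj)^{-p/2}.
\end{equation}
The parameters $q,\nu,a,p,\rho$ are arbitrary positive numbers. By the main results of \cite{jahn}, Theorems \ref{th:poly} and \ref{th:exp} below, the rule \eqref{eq:rule} attains the best a priori rate in probability, up to a constant in the first case and up to a factor $1+o(1)$ in the second. The purpose of this note is to give a simpler proof.

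Earlier versions of the discrepancy principle for white noise smooth the data first \cite{bm,lm} or work at a single discretization level \cite{bhr}. The analysis of \eqref{eq:rule} in \cite{jahn} starts from a reverse martingale inequality and then treats general, polynomial and exponential spectra separately, using ten propositions in all. For the rates it computes an explicit upper bound for $\kdp$. In the exponential case this requires the asymptotic solution of $x^be^{ax}=y$. The approximation error is then estimated by interpolation, with H\"older's inequality in one case and a stability estimate of Hohage \cite{hohage} in the other. The subsequent paper \cite{jahn2} identifies \eqref{eq:rule} with Lepski's rule \cite{lepski} in the data space and proves oracle inequalities for general $K$. Their constants exceed one, so they do not give Theorem \ref{th:exp}. The extension to Landweber iteration in \cite{jahn3} does not give the sharp constant either.

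Our proof compares $\kdp$ with an \emph{arbitrary} level $\ell$. If the rule stops by $\ell$, the discrepancy condition at $m=\ell$ bounds the first $\ell$ components of the error. If it stops later, the propagated noise is bounded by the tail of $\hat x$ beyond $\ell$, however large $\kdp$ is. Thus the size of $\kdp$ is never computed and no interpolation is needed. The spectrum and the source condition enter only in the last few lines, where a rough choice of $\ell$ suffices even for the sharp constant.

Several ingredients come from earlier work. The distinction between early and late stopping is standard for Lepski's method. A bound of the propagated noise by a tail of $\hat x$ occurs in \cite[Proposition 3.3]{jahn}, where it is used only for convergence without rates. Our Proposition \ref{prop:stop} compares $\kdp$ with a weakly balanced oracle in the sense of \cite{bhr}. It is a counterpart of \cite[(4.4)]{jahn2} without the factor $(\frac{\tau+1}{\tau-1})^2$. Its proof treats the noise on a block of indices as in \cite[Proposition 3.1]{jahn4}, and its telescoping step is a discrete form of the Sobolev--Gallagher argument \cite{gallagher}. None of these results is assumed here.

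\begin{remark}\label{rem:noise}
The first condition in \eqref{eq:noise} is part of the definition of white noise. In \cite[proof of Proposition 3.1]{jahn} the $z_j^2$ are moreover taken to be i.i.d., which gives the second condition by the strong law of large numbers. So \eqref{eq:noise} covers the setting of \cite{jahn} and requires no higher moments.

Some assumption beyond the covariance is necessary. Let $z_j=\zeta s_j$ with independent symmetric signs $s_j$ and an independent $\zeta$ that equals $2\tau$ with probability $(2\tau)^{-2}$ and vanishes otherwise. These $z_j$ are centered and orthonormal. But for $\hat x=0$ we have $\kdp(m)=\lceil 3m/4\rceil$, and hence $\kdp=\infty$, whenever $\zeta\neq0$. Under \eqref{eq:noise}, letting $n\to\infty$ in Proposition \ref{prop:stop} shows that $\kdp$ is almost surely finite.
\end{remark}

\section{Main Results}

Throughout, $K$, $Z$ and $\tau>1$ are fixed and \eqref{eq:noise} holds. The theorems are numbered as in \cite{jahn}. The first one requires nothing further of the operator or the solution.

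\begin{theorem}\label{th:conv}
For every $\hat x\in\mathcal N(K)^\perp$ and $\varepsilon>0$,
$$\PP\big(\|x_{\kdp}^\delta-\hat x\|\le\varepsilon\big)\to1\qquad\mbox{as }\delta\to0.$$
\end{theorem}

The benchmark for the rates is the worst-case risk of a deterministic level $k$ over the source set. Since $(\varphi_j)$ decreases, it equals
\begin{equation}\label{eq:risk}
R(k):=\sup_{\hat x}\E\|x_k^\delta-\hat x\|^2=\delta^2\sum_{j=1}^k\sigma_j^{-2}+\rho^2\varphi_{k+1}^2.
\end{equation}
Theorems \ref{th:polyprior} and \ref{th:expprior} record its well-known minimum. They explain the word ``optimal'' and are not used in the other proofs. For polynomially ill-posed problems put
$$\theta:=\frac{\nu}{\nu+1+\frac1q},\qquad\mbox{so that}\qquad 1-\theta=\frac{q+1}{(\nu+1)q+1}.$$

\begin{theorem}\label{th:polyprior}
In the setting \eqref{eq:poly}, $\inf_{k\in\N}\sqrt{R(k)}\asymp\rho^{1-\theta}\delta^\theta$ as $\delta/\rho\to0$.
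\end{theorem}

\begin{proof}
We have $R(k)\asymp\delta^2k^{q+1}+\rho^2k^{-\nu q}$. One term increases, the other decreases, and both equal $\rho^{2-2\theta}\delta^{2\theta}$ at $k=(\rho/\delta)^{2/((\nu+1)q+1)}$. Rounding this number affects only the constant.
\end{proof}

The discrepancy principle reaches this order without knowledge of $\nu$ or $\rho$.

\begin{theorem}\label{th:poly}
In the setting \eqref{eq:poly},
$$\inf_{\hat x\in\mathcal X_{\nu,\rho}}\PP\Big(\|x_{\kdp}^\delta-\hat x\|\le\tfrac32(\tau+1)^\theta\rho^{1-\theta}\delta^\theta\Big)\to1\qquad\mbox{as }\delta/\rho\to0.$$
\end{theorem}

This implies \cite[Theorem 2.3]{jahn} with the constant $L_{\tau,\nu,q}$ stated there. Indeed, $\frac{3\tau+1}2>\tau+1$ and $\theta<\frac\nu{\nu+1}<1$, so
$$L_{\tau,\nu,q}=\Big(\frac2{\tau-1}+1\Big)^{\frac2{(\nu+1)q}}\frac{\tau+1}2+\Big(\frac{3\tau+1}2\Big)^{\frac\nu{\nu+1}}+1>\frac{(\tau+1)^\theta}2+(\tau+1)^\theta.$$

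For exponentially ill-posed problems put $\Lambda:=-\log(\delta^2/\rho^2)$.

\begin{theorem}\label{th:expprior}
In the setting \eqref{eq:exp}, $\inf_{k\in\N}\sqrt{R(k)}=\rho\Lambda^{-p/2}(1+o(1))$ as $\delta/\rho\to0$.
\end{theorem}

Here the discrepancy principle matches the leading constant as well.

\begin{theorem}\label{th:exp}
In the setting \eqref{eq:exp},
$$\inf_{\hat x\in\mathcal X_{p,\rho}}\PP\Big(\|x_{\kdp}^\delta-\hat x\|\le\rho\Lambda^{-\frac p2}\big(1-\Lambda^{-\frac12}\big)^{-\frac{p+1}2}\Big)\to1\qquad\mbox{as }\delta/\rho\to0.$$
\end{theorem}

This is \cite[Theorem 2.5]{jahn} with an explicit factor $1+o(1)$. Both rate theorems are written in \cite{jahn} with a supremum over the source set. We prove the stronger form with the infimum.

\section{Proofs}

By \eqref{eq:noise}, the random variables
$$\eta_n:=\sup_{m\ge n}\Big|\frac1m\sum_{j=1}^mz_j^2-1\Big|$$
decrease to zero almost surely. We first show that the rule is unlikely to pass a level beyond which little signal is left.

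\begin{proposition}\label{prop:stop}
There are numbers $\gamma_n\searrow0$, independent of $\hat x$ and $\delta$, such that for all $n\in\N$
$$\sum_{j>n}(\hat y,u_j)^2\le(n+1)\delta^2\qquad\Longrightarrow\qquad\PP(\kdp>n)\le\gamma_n.$$
\end{proposition}

\begin{proof}
Put $b_j:=(\hat y,u_j)/\delta$, $S_m:=\sum_{j=n+1}^mb_jz_j$ and $M:=\sup_{m>n}|S_m|/m$. If $\kdp>n$, then for some $m>n$
$$\tau^2m<\sum_{j=n+1}^m(b_j+z_j)^2\le(n+1)+2S_m+(1+\eta_n)m-(1-\eta_n)n.$$
Division by $m$ gives
\begin{equation}\label{eq:late}
\tau^2-1<\tfrac1n+2\eta_n+2M.
\end{equation}
To bound $M$, sum the inequalities $S_j^2-S_{j-1}^2\le2b_jz_jS_j$ over $n<j\le m$ and use $m^{-2}\le j^{-2}$. This gives $M^2\le2\sum_{j>n}j^{-2}|b_jz_jS_j|$. Since the $z_j$ are orthonormal, $\E|z_jS_j|\le(\E S_j^2)^{1/2}\le\sqrt{n+1}$. Hence, by the Cauchy--Schwarz inequality,
$$\E M^2\le2\sqrt{n+1}\sum_{j>n}\frac{|b_j|}{j^2}\le2(n+1)\Big(\sum_{j>n}j^{-4}\Big)^{1/2}\le\frac4{\sqrt n}.$$
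By \eqref{eq:late} and Markov's inequality we may therefore take
\[\gamma_n:=\PP\Big(\frac1n+2\eta_n>\frac{\tau^2-1}2\Big)+\frac{64}{(\tau^2-1)^2\sqrt n}.\qedhere\]
\end{proof}

The next proposition is the error bound behind all three results on $\kdp$. For $\ell,n\in\N$ let
$$A_\ell:=(\tau+1)\frac{\sqrt\ell\,\delta}{\sigma_\ell},\qquad B_\ell:=\Big(\sum_{j>\ell}(\hat x,v_j)^2\Big)^{1/2},\qquad W_n:=\frac1n\sum_{j=1}^n\frac{\sigma_n^2}{\sigma_j^2}z_j^2.$$
On either source set we have $B_\ell\le\rho\varphi_{\ell+1}$.

\begin{proposition}\label{prop:error}
Given $\ell\in\N$, let $n$ be the smallest integer $n\ge\ell$ with $\sigma_{n+1}^2B_\ell^2\le(n+1)\delta^2$. On the event $\Omega_\ell:=\{\kdp\le n,\ \eta_\ell\le\frac14\}$,
\begin{equation}\label{eq:main}
\|x_{\kdp}^\delta-\hat x\|^2\le B_\ell^2+\max\big(\tfrac54A_\ell^2,\,W_nB_\ell^2\big)\le\tfrac94\max(A_\ell,B_\ell)^2.
\end{equation}
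Moreover, $\PP(\Omega_\ell)\to1$ as $\ell\to\infty$, uniformly in $\hat x$ and $\delta$.
\end{proposition}

\begin{proof}
The index $n$ is deterministic and satisfies $\sum_{j>n}(\hat y,u_j)^2\le\sigma_{n+1}^2B_\ell^2\le(n+1)\delta^2$. So Proposition \ref{prop:stop} gives $\PP(\Omega_\ell)\ge1-\gamma_\ell-\PP(\eta_\ell>\frac14)$, which proves the last assertion. From now on we work on $\Omega_\ell$ and write $k=\kdp$.

Suppose that $k\le\ell$. Since $k\ge\kdp(\ell)$, we have $\sum_{j=k+1}^\ell(y^\delta,u_j)^2\le\tau^2\ell\delta^2$. The number $\sigma_j(x_k^\delta-\hat x,v_j)$ equals $\delta z_j$ for $j\le k$ and $\delta z_j-(y^\delta,u_j)$ for $j>k$. By the triangle inequality,
$$\sum_{j=1}^\ell(x_k^\delta-\hat x,v_j)^2\le\frac1{\sigma_\ell^2}\Big(\sqrt{\tfrac54\ell}\,\delta+\tau\sqrt\ell\,\delta\Big)^2\le\tfrac54A_\ell^2.$$
The components with $j>\ell$ contribute exactly $B_\ell^2$.

Suppose that $\ell<k\le n$. Then $n\delta^2<\sigma_n^2B_\ell^2$ by the minimality of $n$, and so
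$$\|x_k^\delta-\hat x\|^2=B_k^2+\delta^2\sum_{j=1}^k\frac{z_j^2}{\sigma_j^2}\le B_\ell^2+\frac{n\delta^2}{\sigma_n^2}W_n\le B_\ell^2+W_nB_\ell^2.$$

This proves the first inequality in \eqref{eq:main}. The second follows from $W_n\le\frac1n\sum_{j=1}^nz_j^2\le\frac54$.
\end{proof}

It remains to choose $\ell$.

\subsection{Proof of Theorem \ref{th:conv}}

Let $\beta>0$. Fix $\ell$ so large that $B_\ell\le\frac23\varepsilon$ and $\PP(\Omega_\ell)\ge1-\beta$ for all $\delta$. For small $\delta$ we also have $A_\ell\le\frac23\varepsilon$. By \eqref{eq:main} the error is then at most $\varepsilon$ with probability at least $1-\beta$. \qed

\subsection{Proof of Theorem \ref{th:poly}}

Define $t>0$ by $(\tau+1)\delta\,t^{(q+1)/2}=\rho\,t^{-\nu q/2}$ and take $\ell=\lfloor t\rfloor$, which tends to infinity as $\delta/\rho\to0$. Since $\ell\le t<\ell+1$, the left side of this equation bounds $A_\ell$ and the right side bounds $B_\ell$. Their common value is $(\tau+1)^\theta\rho^{1-\theta}\delta^\theta$, so Proposition \ref{prop:error} gives the claim. \qed

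\subsection{Proof of Theorems \ref{th:expprior} and \ref{th:exp}}

Take $\ell=\lfloor(\Lambda-\sqrt\Lambda)/a\rfloor$, which tends to infinity as $\delta/\rho\to0$. For all $\hat x\in\mathcal X_{p,\rho}$ and all large $\Lambda$,
\begin{equation}\label{eq:AB}
B_\ell^2\le\rho^2(\Lambda-\sqrt\Lambda)^{-p}=:r^2,\qquad \tfrac54A_\ell^2\le\frac{5(\tau+1)^2}{4a}\rho^2\Lambda e^{-\sqrt\Lambda}\le\Lambda^{-\frac12}r^2.
\end{equation}

In particular $R(\ell)\le A_\ell^2+r^2=\rho^2\Lambda^{-p}(1+o(1))$. Conversely, the second term in \eqref{eq:risk} is at least $\rho^2(\Lambda+a)^{-p}$ if $ak\le\Lambda$, and the first exceeds $\rho^2$ if $ak>\Lambda$. This proves Theorem \ref{th:expprior}.

For Theorem \ref{th:exp}, recall that the index $n\ge\ell$ of Proposition \ref{prop:error} is deterministic. By Markov's inequality,
$$\PP\big(W_n>\Lambda^{-\frac12}\big)\le\frac{\sqrt\Lambda}n\sum_{j=1}^ne^{-a(n-j)}\le\frac{\sqrt\Lambda}{\ell(1-e^{-a})}\to0.$$
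Hence, with probability tending to one uniformly over $\mathcal X_{p,\rho}$, \eqref{eq:main} and \eqref{eq:AB} give
$$\|x_{\kdp}^\delta-\hat x\|^2\le\big(1+\Lambda^{-\frac12}\big)r^2\le\rho^2\Lambda^{-p}\big(1-\Lambda^{-\frac12}\big)^{-(p+1)},$$
as claimed. \qed

\begin{remark}
The same choices of $\ell$ work if only $\sigma_j^2\asymp j^{-q}$, or $\sigma_j^2\asymp e^{-aj}$ and $\|K\|<1$. The bounds for $A_\ell$ and $\E W_n$ change by constant factors. The bound for $B_\ell$ changes by a constant factor in the first case and by a factor $1+O(\Lambda^{-1})$ in the second. So Theorem \ref{th:poly} holds with another constant, and Theorem \ref{th:exp} holds with the bound $\rho\Lambda^{-p/2}(1+O(\Lambda^{-1/2}))$.
\end{remark}

\end{document}
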